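# Optimal Label Querying for Purely Random Trees Using Only Pythagoras

Claude

*Autonomous unpublished manuscript*

## Abstract

Goetz, Tewari and Zimmerman determined how an oracle should divide a budget of labels among the leaves of a purely random tree. In this paper we prove their theorem with one application of Pythagoras' theorem. Each label adds an orthogonal term to the prediction error, and the total length of these terms does not depend on how the budget is divided. The risk is therefore smallest when the lengths are equal. The resulting identity gives the bias-variance decomposition, the optimal allocation, its uniqueness, its error and the exact excess error of every other allocation.

## 1 Introduction

Label allocation is the problem of deciding how many responses to observe in each part of the input space when only $n$ can be observed in total. For a regression tree built without looking at the data, Goetz, Tewari and Zimmerman [4, Theorem 4.4] showed that each leaf's share should be proportional to the square root of the product of its probability and its label variance. This is the main theorem of their paper. Their active algorithm estimates this allocation, and their later theorems, which we do not revisit, concern the quality of that estimate.

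Existing proofs work leaf by leaf. They first compute the risk as a function of the leaf counts and then solve a constrained minimization problem. We work label by label, and the minimization reduces to a familiar fact: among boxes whose edge lengths have a given sum, the cube has the shortest diagonal.

First we identify the edges of the box (Section 4.1). Second we read off the theorem (Theorem 4.1). These two steps are the entire proof, and they use no result from [4]. Finally we draw some consequences for randomized, inexact and rounded allocations, and for Mondrian Trees.

## 2 Setting and background

Let $(X,Y)$ take values in $[0,1]^d\times\mathbb R$, with $E[Y^2]<\infty$, and let $f(x)=E[Y\mid X=x]$. This includes the model $Y=f(X)+\sigma(X)\epsilon$ of [4]. Fix a tree, discard any leaves of probability zero, and call the remaining leaves $I_1,\dots,I_K$. Write

$$p_k=P(X\in I_k),\qquad \sigma_k^2=\operatorname{Var}(Y\mid X\in I_k),\qquad s_k=\sqrt{p_k\sigma_k^2},\qquad S=\sum_k s_k .$$

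Let $\tilde\beta_k=E[Y\mid X\in I_k]$, and let $\hat\beta_k$ be the average of the labels observed in $I_k$. The functions equal to $\tilde\beta_k$ and $\hat\beta_k$ on each $I_k$ are $\tilde f$ and the regressogram $\hat f$, respectively. For a test point $X$ independent of the data, the risk and its bias and variance terms are

$$R=E\big[(\hat f(X)-f(X))^2\big],\quad B=E\big[(\tilde f(X)-f(X))^2\big],\quad V=E\big[(\hat f(X)-\tilde f(X))^2\big].$$

The definition of $B$ does not involve the sample.

The data come from a pool of iid copies of $(X,Y)$ with hidden labels. We keep the three conventions of [4]:

- The pool is arbitrarily large.
- Every leaf receives a label, so that $\hat f$ is defined.
- The optimum is stated without rounding, so fractional counts are assessed by the same risk formula as whole ones. Corollary 4.4 bounds the cost of rounding.

## 3 Related work on optimal allocation

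The proof in [4] shows that the leaf averages are unbiased, deduces a bias-variance decomposition extending that of Genuer [3], and computes the variance in each leaf. It then minimizes $\sum_k s_k^2/n_k$ subject to $\sum_k n_k=n$.

Up to the choice of weights, this last problem is the allocation problem of stratified sampling, solved by Tschuprow [8] and Neyman [6]. The shortest solutions we know are Stuart's [7], by the Cauchy–Schwarz inequality, and the equivalent use of Jensen's inequality found in Étoré and Jourdain [2, equation (0.1)]. Cochran [1, Chapter 5A] writes the loss from a non-optimal allocation as a weighted sum of squares, and Wright [9] finds the exact integer optimum.

The simplest existing route we know thus has three parts: a bias-variance decomposition, a calculation of leaf variances, and a weighted inequality with its equality case. Below, one orthogonality check replaces the first two parts. It also exhibits $V$ as the sum of the squares of $n$ numbers with a fixed mean, so no weights need to be chosen and no optimizer needs to be guessed. The closest earlier argument is that of [2], and our remainder term is algebraically the gap in their inequality. We claim only the label-by-label organization of the proof. The allocation rule and the underlying algebra are classical.

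## 4 Oracle label querying, one label at a time

### 4.1 Generic algorithm

The theorem compares the following algorithms, introduced in [4].

> **Algorithm 1: Oracle querying**
>
> **Input:** the tree, the unlabelled pool, the budget $n$ and the law of $(X,Y)$.
>
> 1. Choose positive counts $n_1,\dots,n_K$ with sum $n$.
> 2. For each $k$, label $n_k$ pool points chosen uniformly at random from those in $I_k$.

Fix the counts. (Counts that are randomized or computed from the pool are covered by Corollary 4.2 and Section 6.5.) Call the observed labels $Y_1,\dots,Y_n$, listed leaf by leaf, and let $k(i)$ be the leaf of the $i$th. Given the leaf memberships of the pool points, their labels are independent, each with the law of $Y$ conditioned on its leaf. Step 2 looks only at these memberships. Hence the $Y_i$ are independent, with means $\tilde\beta_{k(i)}$ and variances $\sigma_{k(i)}^2$.

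Split the prediction error into a term for the tree and a term for each label:

$$\hat f(X)-f(X)=e_0+e_1+\dots+e_n,$$

$$e_0=\tilde f(X)-f(X),\qquad e_i=\frac{\mathbf 1(X\in I_{k(i)})}{n_{k(i)}}\,\big(Y_i-\tilde\beta_{k(i)}\big).$$

The factor $Y_i-\tilde\beta_{k(i)}$ has mean zero and is independent of $\big(X,(Y_j)_{j\ne i}\big)$. So $E[e_ie_j]=0$ for every $j\neq i$, including $j=0$, and $e_i$ has length

$$\ell_i:=\sqrt{E[e_i^2]}=\frac{s_{k(i)}}{n_{k(i)}} .$$

The $n_k$ labels in leaf $k$ therefore have total length $s_k$. **Whatever the allocation,**

$$\ell_1+\dots+\ell_n=S. \tag{1}$$

### 4.2 Optimal algorithm

By Pythagoras' theorem, and because the $\ell_i$ have mean $S/n$,

$$R-B\;=\;V\;=\;\sum_{i=1}^n\ell_i^2\;=\;\frac{S^2}{n}+\sum_{i=1}^n\Big(\ell_i-\frac Sn\Big)^2. \tag{2}$$

Neither $B$ nor $S^2/n$ depends on the allocation. The last sum is nonnegative, and it vanishes exactly when $s_k/n_k=S/n$ for every $k$. This proves the theorem.

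**Theorem 4.1** ([4, Theorem 4.4], with the exact remainder)**.** *For a fixed tree, Algorithm 1 with counts $n_1,\dots,n_K$ has risk $R=B+V$, where*

$$V=\sum_k\frac{s_k^2}{n_k}=\frac{S^2}{n}+\sum_k n_k\Big(\frac{s_k}{n_k}-\frac Sn\Big)^2. \tag{3}$$

*If $S>0$, the unique risk minimizing allocation and its variance term are*

$$n_k^*=n\,\frac{\sqrt{p_k\sigma_k^2}}{\sum_{k'}\sqrt{p_{k'}\sigma_{k'}^2}},\qquad V=\frac1n\Big(\sum_k\sqrt{p_k\sigma_k^2}\Big)^2 .$$

**Remark (fractional and degenerate cases).** Equation (3) is (2) with equal terms grouped. Its second equality uses only $\sum_k n_k=n$ and $\sum_k n_k(s_k/n_k)=S$, so it also holds for fractional counts. A leaf with $s_k=0$ has $n_k^*=0$, and the optimum is then understood with that leaf contributing no variance. Under this reading (3) still holds, summed over the leaves with $n_k>0$. If $S=0$, every allocation has $V=0$.

**Remark (weighted averages).** The proof gives more without extra work. Replace $1/n_{k(i)}$ by any fixed weights $w_i\geq0$ summing to one in each leaf. Then $\ell_i=w_is_{k(i)}$, and (1) and (2) are unchanged. So no joint choice of counts and weights brings $V$ below $S^2/n$.

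### 4.3 Additional results

The following corollaries are proved in the appendix. The first two correspond to Corollary 4.6 and Lemma 4.7 of [4].

**Corollary 4.2.** *Let $S>0$, and let the counts be positive and random, drawn independently of the data. Then $R\ge B+S^2/n$, with equality only if the counts equal $(n_k^*)$ almost surely. If $n>K\ge2$, the inequality is strict for random sampling conditioned on leaving no leaf empty.*

The remainder in (3) also measures the cost of supplying the oracle with the wrong variances.

**Corollary 4.3.** *Suppose every $s_k>0$ and the counts are computed from $a_k\sigma_k^2$ in place of $\sigma_k^2$, for fixed $a_k>0$. Then*

$$V=\frac{S^2}{n}+\frac1n\sum_{k<l}\Big(\sqrt{\frac{a_k}{a_l}}+\sqrt{\frac{a_l}{a_k}}-2\Big)s_ks_l .$$

To obtain whole counts we reserve one label for each leaf before dividing the rest. This is a standard device; see [2, Section 1] and [10, Lemma E.11].

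**Corollary 4.4.** *If $n>K$, there are positive integer counts with sum $n$ for which $V\le S^2/(n-K)$.*

With these counts, the Lipschitz rate of [4, Corollary 4.9] follows without a comparison to random sampling.

**Corollary 4.5.** *Suppose $f$ is $L$-Lipschitz, $|f|\le M$ and $\operatorname{Var}(Y\mid X)\le v$. Draw a Mondrian Tree with lifetime $\lambda$. Use the counts of Corollary 4.4 if $K\le n/2$, and predict zero otherwise. The risk, averaged over the tree, is at most*

$$\frac{4dL^2}{\lambda^2}+\frac{2(M^2+v)(1+\lambda)^d}{n}.$$

*For $\lambda\asymp n^{1/(d+2)}$ this is $\mathcal O(n^{-2/(d+2)})$.*

## 5 Conclusion and further directions

The optimal oracle is the one that makes every label contribute equally to the error. Moving labels between leaves redistributes the lengths of their contributions but preserves the total, and the theorem follows from this and orthogonality.

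When the counts depend on earlier labels, as in the two-stage algorithm of [4], the terms $e_i$ need not be orthogonal. Bounding their inner products directly may give a similarly short analysis of that algorithm.

## 6 Appendix

### 6.1 Proof of Corollary 4.2

Condition on the counts and average (3). The remainder is nonnegative and vanishes only at $(n_k^*)$, which gives the first claim.

Random sampling has the same law as Algorithm 1 with multinomial counts. If $n>K\ge2$, at least two vectors of positive counts have positive probability, and they cannot both equal $(n_k^*)$. ∎

### 6.2 Proof of Corollary 4.3

Put $t_k=s_k/n_k$. By Lagrange's identity, the remainder $\sum_k n_kt_k^2-\frac1n\big(\sum_k n_kt_k\big)^2$ in (3) equals

$$\frac1n\sum_{k<l}n_kn_l(t_k-t_l)^2=\frac1n\sum_{k<l}s_ks_l\Big(\frac{t_k}{t_l}+\frac{t_l}{t_k}-2\Big).$$

Since $n_k$ is proportional to $\sqrt{a_k}\,s_k$, we have $t_k/t_l=\sqrt{a_l/a_k}$. ∎

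### 6.3 Proof of Corollary 4.4

If $S=0$, any counts will do. Otherwise give leaf $k$ a count of $\lfloor (n-K)s_k/S\rfloor+1$. These counts total at most $n$, and any remaining labels may be placed arbitrarily. Then every $\ell_i\le S/(n-K)$, so (1) gives

$$V=\sum_i\ell_i^2\le\frac{S}{n-K}\sum_i\ell_i=\frac{S^2}{n-K}.\qquad ∎$$

### 6.4 Proof of Corollary 4.5

We use two facts about a Mondrian partition of $[0,1]^d$ with lifetime $\lambda$ [5, Corollary 1 and Proposition 2]. For each $x$, the Euclidean diameter $D(x)$ of the cell containing $x$ satisfies $E[D(x)^2]\le4d/\lambda^2$. The expected number of cells is $(1+\lambda)^d$.

Since $|\tilde f(x)-f(x)|\le LD(x)$, the first fact gives $E[B]\le4dL^2/\lambda^2$. Also $\sigma_k^2\le M^2+v$, so

$$S^2\le\sum_k p_k\sum_k\sigma_k^2\le K(M^2+v).$$

If $K\le n/2$, Corollary 4.4 bounds the risk given the tree by $B+2K(M^2+v)/n$. If $K>n/2$, the risk is at most $M^2\le2KM^2/n$, so the same bound holds. Averaging over the tree and using the second fact finishes the proof. ∎

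### 6.5 Counts that depend on the pool

Algorithm 1 may inspect the positions of the pool points before choosing its counts. We check that this gains nothing when the pool is arbitrarily large.

Condition on the inputs of a pool of size $m$, of which $m_k$ lie in $I_k$. Almost surely every $m_k\to\infty$, so all integer allocations are eventually feasible. On $I_k$ put $g(x)=f(x)-\tilde\beta_k$ and $h(x)=E[(Y-\tilde\beta_k)^2\mid X=x]$. With sums over the pool inputs in $I_k$, define

$$A_k=\frac{\sum h}{m_k},\qquad C_k=\frac{(\sum g)^2-\sum g^2}{m_k(m_k-1)} .$$

These are the conditional second moment of one sampled residual $Y_i-\tilde\beta_k$ and the conditional mean product of two distinct ones. The test point is independent of the data and $e_0$ has mean zero on each leaf. So for any counts the conditional risk is

$$B+\sum_k p_k\Big[\frac{A_k}{n_k}+\Big(1-\frac1{n_k}\Big)C_k\Big].$$

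This differs from the risk in Theorem 4.1 by at most $\sum_k p_k\big(|A_k-\sigma_k^2|+|C_k|\big)$. The bound does not involve the counts, and it tends to zero almost surely as $m\to\infty$ by the strong law of large numbers. Hence (3) holds in the large-pool limit, uniformly over all rules for choosing the counts from the unlabelled pool. ∎
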